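# The Computational Price of an Unmodeled Main Effect in Multi-armed Direct Learning with Various Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct learning seeks an optimal individualized treatment rule (ITR) without modeling the main effect of the covariates. We ask what this omission costs in computation. Consider a balanced $K$-armed trial with $p$ arbitrarily distributed covariates, linear treatment interactions and an arbitrary main effect, with the predictor bounded. For binary outcomes, the cost of coming within $\epsilon$ of the optimal value obeys a dichotomy. It is polynomial if the inverse link is affine or exponential. For every other link, including the logit and the probit, the statistical query complexity is $p^{\Theta(\log(1/\epsilon))}$ up to a polynomial in $K$, provided $p\ge\log^2(1/\epsilon)$. A refitted form of angle-based direct learning attains this bound. A polynomial-time method of any kind would solve $N$-dimensional noisy parity in time $2^{O(\sqrt N)}$. Censored Cox outcomes admit a polynomial-time method, but become hard once they are reduced to survival status at a fixed date.

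**Keywords:** Non-collapsibility; Multi-armed treatments; Statistical queries; Personalized medicine

## 1 Introduction

A central task of precision medicine is to turn trial data into a rule that selects a treatment for each patient. A patient's prognosis may depend on the covariates in a complicated way even when the differences between treatments are simple. Only those differences matter for the decision.

Existing methods use this observation to different degrees. Regression methods model the whole conditional outcome (Qian and Murphy (2011)). Classification methods optimize a surrogate for the value of a rule (Zhao et al. (2012)). Modified covariate methods fit only the treatment interactions (Tian et al. (2014), Chen et al. (2017)). Angle-based direct learning (AD-learning), due to Qi et al. (2020), carries the last approach to $K$ arms through the simplex coding used by Zhang and Liu (2014). It treats continuous, binary and survival outcomes by convex programs, none of which contains a main effect.

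For continuous outcomes, randomization cancels the main effect exactly. In a logistic or Cox model it does not cancel. The optimal ITR is nevertheless linear, and polynomially many patients suffice to find a nearly optimal one. This leads to our question: *for which types of outcome can one leave the main effect unmodeled and still find a nearly optimal ITR efficiently?*

The table summarizes the answer for a balanced trial and value reduction $\epsilon$.

| Outcome | Cost |
|---|---|
| Binary, affine or exponential inverse link | $\mathrm{poly}(p,K,1/\epsilon)$ |
| Binary, any other link | $K^{O(1)}p^{\Theta(\log(1/\epsilon))}$ |
| Censored failure time, Cox model | $\mathrm{poly}(p,K,1/\epsilon)$ |
| Survival status at a fixed date, same Cox model | $K^{O(1)}p^{\Theta(\log(1/\epsilon))}$ |

The upper bounds need no margin, eigenvalue or density condition. The lower bounds are unconditional for statistical query algorithms. For unrestricted algorithms we give a reduction from learning parity with noise.

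Two lines of work are closest to ours. The first concerns non-collapsibility. Gail et al. (1984) showed that linear and exponential regressions are the ones in which omitting a covariate leaves a randomized treatment coefficient unbiased. For other links, Gao and Hastie (2021) obtain root-$n$ estimates of the interactions when nuisance functions are estimable at rate $n^{-1/4}$. These results concern coefficients. They leave open whether the rule can be learned efficiently when the main effect cannot be estimated.

The second line concerns halfspaces with Massart noise. The distribution-free algorithms of Diakonikolas et al. (2019), Chen et al. (2020) and Chandrasekaran et al. (2025) reach the error associated with an upper bound on the noise, which can exceed the Bayes error by a constant. Diakonikolas et al. (2022) reach the Bayes error with the sharp complexity $p^{\Theta(\log(1/\epsilon))}$, for Gaussian covariates and noise bounded away from $1/2$. For our problem with arbitrary covariates, the best earlier approach we know is to approximate the sign function by a polynomial, as in Shalev-Shwartz et al. (2011). That needs degree of order at least $1/\epsilon$. We reduce the degree to $O(\log(1/\epsilon))$ for every covariate distribution, with a constant independent of $K$. Known Massart lower bounds do not apply directly, since here one scalar main effect must conceal the signal in both arms, and for some links it cannot.

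Section 2 develops the refitting method. Section 3 treats binary and survival outcomes. Section 4 states the complexity bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Refitted Angle Based Direct Learning

We write $\|\cdot\|$ for the Euclidean norm, $t_-=\max(-t,0)$, and $\Sigma^+$ for the pseudoinverse of $\Sigma$. We observe independent copies of $(\mathbf x,A,R)$, where $\mathbf x=(1,X_1,\dots,X_p)^T$, $A\in\{1,\dots,K\}$ and $R\in[0,1]$. The assignment probabilities $\pi(k,\mathbf x)\ge\pi_0$ are known. Note that $K\le1/\pi_0$.

Let $Q_k(\mathbf x)=\mathbf E[R\mid\mathbf x,A=k]$. A rule $d$ has value $V(d)=\mathbf E[Q_{d(\mathbf x)}(\mathbf x)]$, which is maximized by $d_0=\operatorname{argmax}_kQ_k$. An *$\epsilon$-learner* for a model returns, under each distribution in the model, a rule $\hat d$ such that $V(d_0)-V(\hat d)\le\epsilon$ with probability at least $0.9$. Throughout, $0<\epsilon\le1/2$. Running time counts observations and operations on real numbers, including those needed to evaluate $\hat d$ at one point.

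### 2.1 The Framework

Let $\mathbf w_1,\dots,\mathbf w_K\in\mathbb R^{K-1}$ be unit vectors with $\mathbf w_j^T\mathbf w_k=-1/(K-1)$ for $j\ne k$. AD-learning regresses $\mathbf Y=R\mathbf w_A/\pi(A,\mathbf x)$ on $\mathbf x$. Its target is

$$\mathbf f_0(\mathbf x)=\mathbf E[\mathbf Y\mid\mathbf x]=\sum_kQ_k(\mathbf x)\mathbf w_k\ \in\ \mathcal C:=\Big\{\sum_kq_k\mathbf w_k:\mathbf q\in[0,1]^K\Big\}.$$

The vectors $\mathbf w_{jk}=\frac{K-1}K(\mathbf w_j-\mathbf w_k)$ satisfy $\|\mathbf w_{jk}\|\le\sqrt2$ and $\mathbf w_{jk}^T\sum_iq_i\mathbf w_i=q_j-q_k$.

A fitted vector $\mathbf v\in\mathcal C$ ranks the arms by decreasing $\mathbf w_k^T\mathbf v$, that is, by increasing angle, with ties broken by index. Choosing the first arm $k(\mathbf v)$ incurs the loss

$$r(\mathbf x,\mathbf v)=\max_kQ_k(\mathbf x)-Q_{k(\mathbf v)}(\mathbf x).\tag{1}$$

Under a nonlinear link, the main effect multiplies each linear contrast by an unknown factor. We isolate this property.

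**Assumption 1.** *There is a known $\kappa\ge1$ such that, for all $j\ne k$,*

$$Q_j(\mathbf x)-Q_k(\mathbf x)=c_{jk}(\mathbf x)\,\boldsymbol\beta_{jk}^T\mathbf x,\qquad1\le c_{jk}(\mathbf x)\le\kappa,$$

*for some unknown vectors $\boldsymbol\beta_{jk}$ and measurable functions $c_{jk}$.*

### 2.2 A Certificate from the Angle Ordering

Since the $c_{jk}$ are arbitrary, we do not try to estimate $\mathbf f_0$ accurately. We show instead that a poor rule must leave a residual that correlates with a low-degree polynomial.

The following definition applies to any response $\mathbf Y$ of dimension at most $K$, any compact convex set $\mathcal C$ containing $\mathbf f_0(\mathbf x)=\mathbf E[\mathbf Y\mid\mathbf x]$, and any loss $r(\mathbf x,\mathbf v)\in[0,1]$. An *$(\epsilon,\gamma,J)$-certificate of size $N$* is a function $\mathbf g(\mathbf x,\mathbf v)=\Phi(\mathbf x,\mathbf v)\boldsymbol\theta$ such that, for almost all $\mathbf x$ and all $\mathbf v\in\mathcal C$,

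$$(\mathbf f_0(\mathbf x)-\mathbf v)^T\mathbf g\ \ge\ r(\mathbf x,\mathbf v)-\epsilon+\gamma\|\mathbf g\|,\qquad\|\mathbf g\|\le2^J.\tag{2}$$

Here $\Phi$ is a known matrix function with $N$ columns, $\boldsymbol\theta$ is an unknown fixed vector, $\gamma>0$, and $J$ is a positive integer.

Chebyshev certificates were used for noisy halfspaces by Diakonikolas et al. (2020) under distributional assumptions. We need one that works pointwise. For odd $D$, let $\mathrm T_D$ be the Chebyshev polynomial and put

$$P_D(u)=\mathrm T_D\Big(\frac{4\kappa u-4\kappa-1}{4\kappa-1}\Big)\Big/\mathrm T_D\Big(\frac{4\kappa+1}{4\kappa-1}\Big).$$

**Lemma 1.** *For all $u\in\mathbb R$ and $c\in[1,\kappa]$,*

$$(cu-1)P_D(u)\ \ge\ (cu)_-+\tfrac12|P_D(u)|-4\kappa e^{-D/\sqrt\kappa}.$$

We take $u$ to be the linear contrast divided by the fitted contrast, for arms that are neighbors in the angle ordering. The fitted contrasts of neighbors sum to at most one, so the errors do not accumulate with $K$.

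**Lemma 2.** *Under Assumption 1, let $D$ be the least odd integer with $D\ge\sqrt\kappa\log(8\kappa/\epsilon)$. The loss (1) has an $(\epsilon,\gamma,J)$-certificate with*

$$N\le2K^2(p+2)^D,\qquad\gamma=\frac{\epsilon}{12\kappa K},\qquad J=O\big(D\log(\kappa K/\epsilon)\big).$$

### 2.3 Estimation Procedure

We repeatedly regress residuals on features that depend on the current fit, as in multicalibration (Hébert-Johnson et al. (2018), Globus-Harris et al. (2023)). A certificate may be as large as $2^J$, so we first remove points of high leverage. This step adapts the outlier removal of Blum et al. (1998) and Dunagan and Vempala (2004).

Start from a constant function $\mathbf f$ with value in $\mathcal C$. Perform $n$ rounds of the following steps, always with fresh data.

1. Write $\Phi(\mathbf x)=\Phi(\mathbf x,\mathbf f(\mathbf x))$ and let $S_0$ be the whole covariate space. For $l=0,\dots,J+2$, draw covariate vectors $\mathbf x_{l1},\dots,\mathbf x_{lm}$ and set
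$$\Sigma_l=\sum_{i:\,\mathbf x_{li}\in S_l}\Phi(\mathbf x_{li})^T\Phi(\mathbf x_{li}),\qquad S_{l+1}=\{\mathbf x\in S_l:\Phi(\mathbf x)^T\Phi(\mathbf x)\preceq\Sigma_l\}.$$
2. Put $\Psi_l(\mathbf x)=\mathbb I(\mathbf x\in S_{l+1})\Phi(\mathbf x)(\Sigma_l^+)^{1/2}$. Choose $l\in\{0,\dots,J+2\}$ uniformly. From $n$ new patients compute
$$\hat{\mathbf u}=\frac1n\sum_i\Psi_l(\mathbf x_i)^T(\mathbf Y_i-\mathbf f(\mathbf x_i)).$$
3. Replace $\mathbf f(\mathbf x)$ by the projection of $\mathbf f(\mathbf x)+\Psi_l(\mathbf x)\hat{\mathbf u}$ onto $\mathcal C$.

The output $\hat{\mathbf f}$ is the fit at the start of a uniformly chosen round.

**Lemma 3.** *Suppose that an $(\epsilon,\gamma,J)$-certificate of size $N$ exists, and that $\mathbf Y$ and all points of $\mathcal C$ have norm at most $M$. For suitable $m,n\le\mathrm{poly}(N,M,J,1/\gamma,1/\epsilon)$, with probability at least $0.95$,*

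$$\mathbf E_{\mathbf x}\,r(\mathbf x,\hat{\mathbf f}(\mathbf x))\le3\epsilon.$$

With the features of Lemma 2, we call this procedure *refitted AD-learning*.

## 3 Binary and Survival Outcomes

Fix a compact interval $I$ of positive length. Both models below use the predictors

$$\eta_k(\mathbf x)=\mu(\mathbf x)+\mathbf w_k^T\mathbf B^T\mathbf x\in I,\qquad k=1,\dots,K.\tag{3}$$

Subject to (3), the covariate distribution, the matrix $\mathbf B$ and the measurable main effect $\mu$ are arbitrary.

### 3.1 Binary Outcomes

Let $h:I\to[0,1]$ be a known, continuously differentiable inverse link with $h'>0$. The model $\mathcal M(h)$ has $R\in\{0,1\}$ and $Q_k=h(\eta_k)$. By the mean value theorem, Assumption 1 holds with $\kappa=\max h'/\min h'$.

Call $h$ *collapsible* if it is affine or has the form $a+be^{cu}$. For every other link, a main effect can change the average treatment difference while leaving the average control outcome fixed.

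**Lemma 4.** *If $h$ is not collapsible, there are $q_0\in(0,1)$, $c_0,z_0>0$ and $\delta\in(0,1/2]$ with the following property. Whenever $|z|\le z_0$ and $|c/c_0-1|\le\delta$, there are $u_+,u_-$ with $u_\pm\in I$, $u_\pm+z\in I$ and*

$$\frac{h(u_+)+h(u_-)}2=q_0,\qquad\frac{h(u_++z)+h(u_-+z)}2=q_0+cz.$$

Even a small $\delta$ is enough to hide a subgroup in which the treatment effect is reversed. For uniform $\mathbf y\in\{\pm1\}^s$, write $\chi_U(\mathbf y)=\prod_{i\in U}y_i$ and $\hat F(U)=\mathbf E[F\chi_U]$. Put

$$Z(\mathbf y)=1+\frac2s\sum_{i=1}^sy_i.$$

**Lemma 5.** *Fix $\delta\in(0,1/2]$, and let $\rho=\delta^2/600$ and $\nu=\lceil\rho s\rceil$. For all large $s$, there is $F:\{\pm1\}^s\to\mathbb R$ such that*

$$|1+F-Z|\le\delta|Z|\ \text{ everywhere},\qquad\hat F(U)=0\ \text{ for all }|U|<\nu.$$

Thus $1+F$ has the sign of $Z$, yet it has the same moments of degree below $\nu$ as the constant $1$.

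### 3.2 Survival Outcomes

Let $T$ be a failure time and $C$ a censoring time. We observe $\min(T,C)$ and $\mathbb I(T\le C)$. The value of a rule is defined through $Q_k(\mathbf x)=\mathbf P[T>\tau\mid\mathbf x,A=k]$ for a fixed date $\tau$.

**Assumption 2.** *With $\eta_k$ as in (3),*

$$\mathbf P[T>t\mid\mathbf x,A=k]=\exp\{-\Lambda_0(t)e^{-\eta_k(\mathbf x)}\},$$

*where the cumulative baseline hazard $\Lambda_0$ is unknown and continuous, with $\Lambda_0(0)=0$ and $\Lambda_0(\tau)=1$. Given $\mathbf x$, the variable $C$ is independent of $(T,A)$, and $\mathbf P[C\ge\tau\mid\mathbf x]\ge c_*$ for a known $c_*>0$.*

Near time zero, failure probabilities are almost multiplicative in $e^{-\eta_k}$. This is the classical source of identification in frailty models (Elbers and Ridder (1982)). The next lemma turns it into an algorithm, and also covers exponential links.

**Lemma 6.** *Let $\tilde R$ be observable, with $|\tilde R|\le M_1$ and $q_k(\mathbf x)=\mathbf E[\tilde R\mid\mathbf x,A=k]\in[1/M_0,M_0]$. Suppose that for some vectors $\boldsymbol\beta_1=\mathbf 0,\boldsymbol\beta_2,\dots,\boldsymbol\beta_K$,*

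$$|\log(q_k/q_1)-\boldsymbol\beta_k^T\mathbf x|\le\zeta:=\epsilon/(2M_0^2\sqrt K).$$

*In time $\mathrm{poly}(p,M_0,M_1,1/\pi_0,1/\epsilon)$ one can find positive functions $\hat q_k$ such that, with probability at least $0.95$,*

$$\mathbf E_{\mathbf x}\min\Big\{1,\max_k|\log(\hat q_k/\hat q_1)-\boldsymbol\beta_k^T\mathbf x|\Big\}\le3\epsilon.$$

## 4 Theoretical Properties

We begin with the upper bound, which covers every link.

**Theorem 1.** *Under Assumption 1, refitted AD-learning yields an $\epsilon$-learner with running time*

$$\pi_0^{-C}(p+2)^{C\sqrt\kappa\log(\kappa/\epsilon)},$$

*where $C$ is an absolute constant. In particular, for fixed $h$, balanced assignment and $p\ge2$, the model $\mathcal M(h)$ is learnable in time $K^{O(1)}p^{O(\log(1/\epsilon))}$.*

For the lower bound we use two standard notions. A *statistical query* (SQ) algorithm (Kearns (1998)) adaptively chooses functions $\phi(\mathbf x,A,R)\in[-1,1]$. It receives each expectation up to an adversarial error bounded by its tolerance. We also give it unlimited access to unlabeled covariates. Refitted AD-learning can be run in this way, because the proof of Lemma 3 uses only a bound on the error of the average $\hat{\mathbf u}$.

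In *learning parity with noise* (LPN) of dimension $N_0$, one receives independent pairs $(\mathbf v,b)$ with $\mathbf v$ uniform on $\mathbb F_2^{N_0}$ and $b\in\{\pm1\}$. The task is to decide, correctly with probability at least $0.8$, whether $\mathbf E[b\mid\mathbf v]=0$ or $\mathbf E[b\mid\mathbf v]=\frac12(-1)^{\sigma\cdot\mathbf v}$ for some unknown $\sigma$.

**Theorem 2.** *Suppose that $h$ is not collapsible. There are $c,\epsilon_0>0$, depending only on $h$, such that the following holds in a balanced two-armed trial. Let $\epsilon\le\epsilon_0$, $L=\log(1/\epsilon)$ and $p\ge L^2$.*

*(a) No SQ algorithm making at most $p^{cL}$ queries of tolerance $p^{-cL}$ is an $\epsilon$-learner for $\mathcal M(h)$. This remains true if the covariates are uniform on $\{\pm1\}^p$ and $(\eta_1,\eta_2)$ depends on at most $L$ of them.*

*(b) Any $\epsilon$-learner for $\mathcal M(h)$ with running time $t$ solves LPN in some dimension $N_0\ge cL\log p$, in time $t\cdot\mathrm{poly}(p/\epsilon)$.*

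The bounds extend to more arms by making arms $2,\dots,K$ identical. Theorems 1 and 2(a) therefore determine the exponent up to a constant depending on the link.

In (b), take $p=\lceil1/\epsilon\rceil$. A polynomial-time learner would then solve LPN in time $2^{O(\sqrt{N_0})}$. The best bound we know is $2^{O(N_0/\log N_0)}$ (Blum et al. (2003)). If that bound is optimal, every learner needs time $p^{\Omega(L/\log L)}$ for this $p$.

**Remark 1.** *The obstacle is computational. Linear least angle rules produce at most $(n+1)^{(p+1)K^2}$ assignments of $n$ patients, by Sauer's lemma for each pairwise comparison. Maximizing the inverse probability weighted value over them therefore needs only $\mathrm{poly}(p,1/\pi_0,1/\epsilon)$ patients.*

**Remark 2.** *In the distributions used for Theorem 2(a), there is $a>0$ such that $\mathbf E[(Q_1-Q_2)f]=a\mathbf E[f]$ for every polynomial $f$ of degree below $\nu\asymp L$. On these polynomials, the population loss of logistic AD-learning equals*

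$$\mathbf E[-af+\log(1+e^f)+\log(1+e^{-f})].$$

*Its minimizer is a positive constant. Even with unlimited data and correctly specified linear interactions, the method gives arm 1 to everyone, including the subgroup that does better on arm 2.*

The remaining cases are tractable.

**Theorem 3.** *An $\epsilon$-learner with running time $\mathrm{poly}(p,1/\pi_0,1/\epsilon)$ exists (a) for $\mathcal M(h)$ when $h$ is collapsible, and (b) for survival outcomes under Assumption 2. The constants depend only on $h$ in (a), and only on $I$ and $c_*$ in (b).*

**Remark 3.** *Under Assumption 2, the status $\mathbb I(T>\tau)$ follows $\mathcal M(h)$ with $h(u)=\exp(-e^{-u})$, which is not collapsible. Every member of $\mathcal M(h)$ arises in this way without censoring. Discarding the failure times thus moves the problem from Theorem 3 to Theorem 2, although the patients, the value function and the optimal rule are unchanged.*

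## 5 Conclusion

Leaving the main effect unmodeled is computationally cheap for collapsible links and for continuously observed Cox outcomes. For every other binary link the SQ cost is $p^{\Theta(\log(1/\epsilon))}$, and the number of arms enters only polynomially.

These are worst-case results with large constants, and we make no claim about numerical performance. Three questions remain open. The factor $\sqrt\kappa$ in Theorem 1 may not be optimal. The fitted decision function is nonlinear, and we do not know whether a linear one can be found at the same cost. Finally, survival data recorded at a few scheduled visits lie between the two cases of Remark 3.

## Appendix

### Proof of Lemma 1

The argument of $\mathrm T_D$ in the numerator of $P_D$ is increasing in $u$, and maps $[1/(2\kappa),2]$ onto $[-1,1]$. Since $D$ is odd, $P_D\le-1$ for $u\le0$, $P_D<0$ for $u<1/(2\kappa)$, and $P_D>0$ for $u>2$.

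If $u\le0$, then $(cu-1)P_D=(1+|cu|)|P_D|\ge|cu|+|P_D|$. If $0<u<1/(2\kappa)$ or $u>2$, then $cu-1$ has the sign of $P_D$ and absolute value at least $1/2$.

On the remaining interval, $|cu-1|\le2\kappa-1$. Also $|P_D|\le2e^{-D/\sqrt\kappa}$ there, because

$$\mathrm T_D\Big(\frac{4\kappa+1}{4\kappa-1}\Big)\ge\frac12\Big(\frac{2\sqrt\kappa+1}{2\sqrt\kappa-1}\Big)^D\ge\frac12e^{D/\sqrt\kappa}.$$

Hence $(cu-1)P_D-\frac12|P_D|\ge-4\kappa e^{-D/\sqrt\kappa}$. ∎

### Proof of Lemma 2

Put $t_*=\epsilon/(4\kappa K)$. Let $\mathcal A(\mathbf v)$ consist of the $K-1$ pairs $(j,k)$ such that $k$ immediately follows $j$ in the angle ordering. For such a pair write

$$t_{jk}=\mathbf w_{jk}^T\mathbf v\ge0,\qquad z_{jk}=\boldsymbol\beta_{jk}^T\mathbf x,\qquad\Delta_{jk}=Q_j-Q_k=c_{jk}z_{jk}.$$

Telescoping along the ordering gives

$$\sum_{\mathcal A(\mathbf v)}t_{jk}\le1,\qquad r(\mathbf x,\mathbf v)\le\sum_{\mathcal A(\mathbf v)}(\Delta_{jk})_-.\tag{4}$$

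Define $\mathbf g=\sum_{\mathcal A(\mathbf v)}\psi_{jk}\mathbf w_{jk}$, where $\psi_{jk}=P_D(z_{jk}/t_{jk})$ if $t_{jk}\ge t_*$, and $\psi_{jk}=z_{jk}/t_*$ otherwise.

Drop the subscripts. If $t\ge t_*$, Lemma 1 multiplied by $t$ gives

$$(\Delta-t)\psi\ge\Delta_-+\tfrac12t_*|\psi|-\epsilon t/2.$$

If $t<t_*$, then

$$(\Delta-t)\psi-|\Delta|-\tfrac12t_*|\psi|\ge c\big(z^2/t_*-\tfrac52|z|\big)\ge-2\kappa t_*=-\epsilon/(2K).$$

Sum over $\mathcal A(\mathbf v)$, and use (4) together with $\|\mathbf g\|\le\sqrt2\sum|\psi_{jk}|$. This proves the first part of (2) with $\gamma=t_*/3$.

Next, $|z|\le|\Delta|\le1$ and $|\mathrm T_D(y)|\le(2\max(1,|y|))^D$. Thus $\|\mathbf g\|\le2K(6/t_*)^D$, which gives $J$.

Finally, take one column of $\Phi$ for each ordered pair $(j,k)$, each of the two cases above, and each monomial of degree at most $D$ in the $p+1$ coordinates of $\mathbf x/\max(t_{jk},t_*)$. The column equals $\mathbf w_{jk}$ times that monomial when $(j,k)\in\mathcal A(\mathbf v)$ and the case applies. It is zero otherwise. There are at most $2K^2(p+2)^D$ columns, and $\mathbf g$ is a fixed linear combination of them. ∎

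### Proof of Lemma 3

Set

$$m=\Big\lceil\frac{8N(J+3)}\epsilon\Big\rceil,\qquad\lambda=\min\Big(\epsilon,\frac\gamma{2m^2}\Big),\qquad\omega=\frac{\lambda^2}{2(J+3)},\qquad n=\Big\lceil\frac{160M^2}\omega\Big\rceil.$$

Condition on the fit $\mathbf f$ at the start of a round. Write $\mathbf g(\mathbf x)=\mathbf g(\mathbf x,\mathbf f(\mathbf x))$ and $\bar r=\mathbf E_{\mathbf x}r(\mathbf x,\mathbf f(\mathbf x))$.

*Step 1: little mass is removed.* Given $S_l$, let $G_1,\dots,G_{m+1}$ be the matrices $\mathbb I_{S_l}\Phi^T\Phi$ at the $m$ points of batch $l$ and at one further independent point. Let $G$ be their sum. If $G_i\not\preceq G-G_i$, then $\mathrm{Tr}(G^+G_i)>1/2$. These traces are nonnegative and sum to at most $N$, so this happens for at most $2N$ indices.

By exchangeability, $S_l\setminus S_{l+1}$ has expected mass at most $2N/m$. By Markov's inequality, the complement of $S_{J+3}$ has mass at most $\epsilon$ with probability at least $3/4$.

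*Step 2: some stage has controlled tails.* Put $a_l=\|\Sigma_l^{1/2}\boldsymbol\theta\|$ and $e_l=\mathbf E_{\mathbf x}[\|\mathbf g\|\mathbb I_{S_{l+1}}]$. Both are determined by batches $0,\dots,l$. Since

$$a_l^2=\sum_{i:\,\mathbf x_{li}\in S_l}\|\mathbf g(\mathbf x_{li})\|^2,$$

we have $a_0\le\sqrt m\,2^J$. Moreover, the conditional mean of $a_{l+1}$ given batches $0,\dots,l$ is at most $me_l$.

Call $l$ *bad* if $a_l>1+2m^2e_l$. When $l$ is bad, that conditional mean is at most $a_l/(2m)$. Therefore

$$\mathbf P[\text{all }l\le J+2\text{ are bad}]\le\mathbf E\big[a_{J+2}\mathbb I(0,\dots,J+1\text{ are bad})\big]\le\frac{\sqrt m\,2^J}{(2m)^{J+2}}\le\frac14.$$

*Step 3: a large loss gives a large gradient.* Let $\mathbf u_l=\mathbf E_{\mathbf x}[\Psi_l^T(\mathbf f_0-\mathbf f)]$. The definition of $S_{l+1}$ implies that $\Psi_l(\mathbf x)$ has operator norm at most one. It also implies that $\Phi(\mathbf x)$ vanishes on the kernel of $\Sigma_l$ for $\mathbf x\in S_{l+1}$. Hence $\mathbf g\mathbb I_{S_{l+1}}=\Psi_l\Sigma_l^{1/2}\boldsymbol\theta$.

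Suppose that $\bar r\ge3\epsilon$. With probability at least $1/2$, the conclusion of Step 1 holds and some $l$ is not bad. For that $l$, (2) and $r\le1$ give

$$\|\mathbf u_l\|a_l\ge\mathbf E_{\mathbf x}[(\mathbf f_0-\mathbf f)^T\mathbf g\,\mathbb I_{S_{l+1}}]\ge\epsilon+\gamma e_l\ge\lambda(1+2m^2e_l).$$

Thus $\|\mathbf u_l\|\ge\lambda$. Averaging over the batches and the uniform choice of $l$ gives $\mathbf E\|\mathbf u_l\|^2\ge\omega$.

*Step 4: progress.* Projection onto $\mathcal C$ does not increase the distance to $\mathbf f_0(\mathbf x)$. So a round lowers $\mathbf E_{\mathbf x}\|\mathbf f_0-\mathbf f\|^2$ by at least

$$2\mathbf u_l^T\hat{\mathbf u}-\|\hat{\mathbf u}\|^2=\|\mathbf u_l\|^2-\|\hat{\mathbf u}-\mathbf u_l\|^2.$$

The last term has mean at most $4M^2/n$, and the initial squared distance is at most $4M^2$. Summing over the $n$ rounds gives $\omega\sum_{\text{rounds}}\mathbf P[\bar r\ge3\epsilon]\le8M^2$. A uniformly chosen round therefore has $\bar r\ge3\epsilon$ with probability at most $0.05$. ∎

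### Proof of Lemma 4

Let $\varphi=h'\circ h^{-1}$. If $\varphi$ were affine, $h$ would solve $h'=\alpha+\beta h$ and be collapsible. A continuous function that is not affine violates the midpoint identity somewhere. Hence there is an interval $[q_0-t_0,q_0+t_0]$ in the interior of $h(I)$ for which

$$W(t)=\tfrac12\{\varphi(q_0+t)+\varphi(q_0-t)\}$$

satisfies $W(t_0)\ne W(0)$. Choose $c_0$ and $\delta$ so that $[c_0(1-\delta),c_0(1+\delta)]$ lies strictly between these two positive numbers.

For small $z\ne0$, the function

$$W_z(t)=\frac1z\Big[\frac12\sum_\pm h\big(h^{-1}(q_0\pm t)+z\big)-q_0\Big]$$

is defined and continuous on $[0,t_0]$. As $z\to0$, it converges to $W$ at both endpoints. So for $0<|z|\le z_0$, with $z_0$ small, each admissible $c$ equals $W_z(t)$ for some $t$. Take $u_\pm=h^{-1}(q_0\pm t)$. For $z=0$, take $t=0$. ∎

### Proof of Lemma 5

We use duality, as in the approximate resilience arguments of Dachman-Soled et al. (2015). The vectors $(\hat e(U))_{|U|<\nu}$ with $|e|\le\delta|Z|$ form a compact convex set. By separation, this set contains the corresponding coefficient vector of $1-Z$ provided that

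$$\mathbf E[(1-Z)G]\le\delta\,\mathbf E|ZG|\tag{5}$$

for every polynomial $G$ of degree below $\nu$. Given such an $e$, the function $F=Z+e-1$ has the required properties.

To prove (5), recall Bonami's inequality $\|G\|_{L^4}\le3^{\nu/2}\|G\|_{L^2}$ (O'Donnell (2014), Chapter 9). With Hölder's inequality it gives $\|G\|_{L^2}\le3^\nu\mathbf E|G|$. By Hoeffding's inequality, the event $\mathcal E=\{|Z-1|>\delta/4\}$ has probability at most $2e^{-s\delta^2/128}$. For large $s$, Cauchy–Schwarz now yields

$$\mathbf E[|G|\mathbb I_{\mathcal E}]\le\sqrt2\,e^{-s\delta^2/256}\,3^\nu\,\mathbf E|G|\le\frac\delta8\mathbf E|G|.$$

Since $|1-Z|\le2$, the left side of (5) is at most $(\delta/2)\mathbf E|G|$. Since $|Z|\ge3/4$ off $\mathcal E$, we have $\mathbf E|ZG|\ge\frac34\cdot\frac78\mathbf E|G|\ge\frac12\mathbf E|G|$. ∎

### Proof of Lemma 6

We apply Lemma 3 to $\mathbf Y=\tilde R\mathbf e_A/\pi(A,\mathbf x)$ and $\mathcal C=[1/M_0,M_0]^K$, where the $\mathbf e_k$ are the coordinate vectors. Here $\mathbf f_0=\mathbf q$. Put

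$$y_k=\boldsymbol\beta_k^T\mathbf x-\log(v_k/v_1),\qquad r=\min(1,\|\mathbf y\|),\qquad\mathbf g=b\sum_{k\ge2}y_k\Big(\frac{\mathbf e_k}{v_k}-\frac{\mathbf e_1}{v_1}\Big),$$

with $b=4M_0^2/\epsilon$. The function $\mathbf g$ is a fixed linear combination of at most $K(p+1)$ known features.

By the mean value theorem for the exponential function, $q_k/v_k-q_1/v_1=c_k(y_k+\zeta_k)$ with $c_k\in[M_0^{-2},M_0^2]$ and $|\zeta_k|\le\zeta$. Since $y_k(y_k+\zeta_k)\ge(y_k^2-\zeta^2)/2$,

$$(\mathbf q-\mathbf v)^T\mathbf g\ge\frac{b\|\mathbf y\|^2}{2M_0^2}-\frac{bKM_0^2\zeta^2}2=\frac{2\|\mathbf y\|^2}\epsilon-\frac\epsilon2\ge2\|\mathbf y\|-\epsilon.$$

Also $\|\mathbf g\|\le2bM_0\sqrt K\|\mathbf y\|$ and $|y_k|\le4\log M_0+1$. So (2) holds with $\gamma=1/(2bM_0\sqrt K)$ and $J=O(\log(KM_0/\epsilon))$. Take $\hat{\mathbf q}=\hat{\mathbf f}$. ∎

### Proof of Theorem 1

Apply Lemmas 2 and 3 with $\epsilon/3$ in place of $\epsilon$ and $M=1/\pi_0$. Return $\hat d(\mathbf x)=k(\hat{\mathbf f}(\mathbf x))$, whose value reduction is $\mathbf E_{\mathbf x}r(\mathbf x,\hat{\mathbf f}(\mathbf x))$.

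It remains to bound the cost. We have $\|\sum_ka_k\mathbf w_k\|^2=\frac K{K-1}\min_t\sum_k(a_k+t)^2$. Projecting $\sum_ka_k\mathbf w_k$ onto $\mathcal C$ therefore amounts to minimizing $\sum_k\mathrm{dist}(a_k+t,[0,1])^2$ over one scalar $t$, which can be done by sorting. A fit is evaluated at a new point by replaying at most $n$ stored rounds, each consisting of linear algebra in dimension $N$. The total cost is polynomial in $N,J,m,n$, which gives the stated bound. ∎

### Proof of Theorem 2

All limits are as $\epsilon\to0$, uniformly in $p\ge L^2$. Take the constants of Lemma 4. Let $s=\lfloor L/2\rfloor$, and take $\rho,\nu,F$ from Lemma 5.

*The outcome model.* Let $0<a\le\min(c_0z_0/3,1-q_0)$. For $\mathbf y\in\{\pm1\}^s$, apply Lemma 4 with

$$z=aZ(\mathbf y)/c_0,\qquad c=c_0(1+F(\mathbf y))/Z(\mathbf y).$$

If $Z(\mathbf y)=0$, then $1+F(\mathbf y)=0$ and we take $c=c_0$. For a sign $\xi$, set $\eta_2=u_\xi$ and $\eta_1=u_\xi+z$.

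Suppose that $\mathbf y$ consists of $s$ of the covariates and that $\xi$ is any function of the covariates. Then this model belongs to $\mathcal M(h)$, with $\mathbf w_1=-\mathbf w_2=1$, $\mathbf B^T\mathbf x=z/2$ and $\mu=u_\xi+z/2$. By Lemma 4,

$$Q_1=q_0+a+aF(\mathbf y)+\xi\,b_1(\mathbf y),\qquad Q_2=q_0+\xi\,b_2(\mathbf y),\tag{6}$$

for some functions with $|b_k|\le1$.

Let $d^*$ choose arm 2 exactly when $\mathbf y=-\mathbf 1$. At that point $Z=-1$, so $1+F\le-1/2$. If $\mathbf y$ is uniform and $\xi$ is an independent uniform sign, then

$$V(d^*)\ge q_0+a+a2^{-s-1}.\tag{7}$$

*The hidden coordinates.* We use the polynomial design of Nisan and Wigderson (1994). Let $\ell$ be the largest integer with $2s2^\ell\le p$. Since $p\ge4s^2$, we have $2^\ell\ge\sqrt p/2\ge s$. Put $N_0=\nu\ell$. For small $\epsilon$,

$$2^{N_0}\ge p^{\rho L/9}.\tag{8}$$

Identify $\sigma\in\mathbb F_2^{N_0}$ with a polynomial of degree below $\nu$ over $\mathbb F_{2^\ell}$. Let $H_1\sigma,\dots,H_s\sigma\in\mathbb F_2^\ell$ be its values at $s$ distinct points. The maps $H_i$ are $\mathbb F_2$-linear, and any $\nu$ of these values determine $\sigma$. We prove the theorem with the constant $c=\rho/30$.

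*Part (a).* Fix an admissible constant $a$, and let the covariates be uniform on $\{\pm1\}^p$. Label $2s2^\ell$ of them as $X_{i,\alpha}$ and $X'_{i,\alpha}$, for $i\le s$ and $\alpha\in\mathbb F_2^\ell$. Define the distribution indexed by $\sigma$ through (6), with

$$y_i=X_{i,H_i\sigma},\qquad\xi=\prod_{i=1}^sX'_{i,H_i\sigma}.$$

Its predictors depend on $2s\le L$ covariates. Let the reference distribution have $Q_1=q_0+a$ and $Q_2=q_0$.

Put $\mathbf D^\sigma=(Q_1-q_0-a,\ Q_2-q_0)$. Every Fourier character occurring in $\mathbf D^\sigma$ contains at least $\nu$ of the selected $X$ coordinates, or all the selected $X'$ coordinates. In either case it determines $\sigma$. The functions $\mathbf D^\sigma$ are therefore orthogonal in $L^2$, and $\mathbf E\|\mathbf D^\sigma\|^2\le2$.

We now use the Bessel argument of Blum et al. (1994). For a query $\phi$, let $\phi_k(\mathbf x)=\{\phi(\mathbf x,k,1)-\phi(\mathbf x,k,0)\}/2$. Then $\mathbf E_\sigma\phi-\mathbf E_{\rm ref}\phi=\sum_k\mathbf E[D_k^\sigma\phi_k]$. Likewise, $V_\sigma(d)-V_{\rm ref}(d)=\sum_k\mathbf E[D_k^\sigma\mathbb I(d=k)]$ for any rule $d$. Bessel's inequality gives

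$$\sum_\sigma(\mathbf E_\sigma\phi-\mathbf E_{\rm ref}\phi)^2\le4,\qquad\sum_\sigma(V_\sigma(d)-V_{\rm ref}(d))^2\le2.\tag{9}$$

Let the oracle return the reference expectation whenever that is within tolerance. Fix the algorithm's randomness, including its unlabeled covariates. Let $d$ be its output when all answers are reference expectations. By (9), it outputs $d$ for all but $4p^{3cL}$ values of $\sigma$.

We have $V_{\rm ref}(d)\le q_0+a$, and $a2^{-s-1}\ge2\epsilon$ for small $\epsilon$. By (7), $d$ can succeed under $\sigma$ only if $V_\sigma(d)-V_{\rm ref}(d)\ge\epsilon$. By (9), this holds for at most $2e^{2L}$ values of $\sigma$. The success probability averaged over $\sigma$ is thus at most $(4p^{\rho L/10}+2e^{2L})2^{-N_0}$, which tends to zero by (8).

*Part (b).* We may assume $t\le2^{N_0}$, since otherwise exhaustive search solves LPN in the stated time. Take $a=2^{-s}$. For small $\epsilon$, this is admissible and $a2^{-s-1}\ge4\epsilon$.

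Compute $F$ by linear programming in time $2^{O(s)}=\mathrm{poly}(1/\epsilon)$. Since $|F|\le6$, the positive number $\Gamma=\sum_U|\hat F(U)|$ is at most $6\cdot2^{s/2}$. Convert each LPN pair $(\mathbf v,b)$ into a patient as follows.

1. Draw $U$ with probability $|\hat F(U)|/\Gamma$.
2. Draw $\mathbf r_1,\dots,\mathbf r_s\in\mathbb F_2^\ell$ uniformly subject to $\sum_{i\in U}H_i^T\mathbf r_i=\mathbf v$. Draw independent uniform signs $\varsigma_1,\dots,\varsigma_s$.
3. Set $X_{i,\alpha}=\varsigma_i(-1)^{\alpha\cdot\mathbf r_i}$. Let the other $p'\ge p/2$ covariates, denoted by $\mathbf x'$, be independent uniform signs.
4. Put $b'=b\,\mathrm{sign}(\hat F(U))\prod_{i\in U}\varsigma_i$ and draw $A$ uniformly. Let $R$ be Bernoulli with mean $q_0+a+2a\Gamma b'$ if $A=1$, and with mean $q_0$ if $A=2$.

These means lie in $[0,1]$ for small $\epsilon$. Since $|U|\ge\nu$, the linear map in step 2 is onto. Hence $(\mathbf r,\varsigma)$ is uniform and independent of $U$.

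If $\mathbf E[b\mid\mathbf v]=0$, the simulated trial has $Q_1=q_0+a$ and $Q_2=q_0$. Every rule then has value at most $q_0+a$.

Otherwise, let $\sigma$ be the secret and put $y_i=X_{i,H_i\sigma}$. The vector $\mathbf y$ is uniform, and

$$\chi_U(\mathbf y)=(-1)^{\sigma\cdot\mathbf v}\prod_{i\in U}\varsigma_i.$$

Averaging over $U$ gives $\mathbf E[b'\mid\mathbf x]=F(\mathbf y)/(2\Gamma)$. The simulated trial is therefore (6) with $\xi$ averaged out. Denote its value function by $\bar V$.

To relate this trial to $\mathcal M(h)$, let $\xi$ be a uniformly random sign function of $\mathbf x'$. Each realization gives a member of $\mathcal M(h)$, with value function $V_\xi$, on which the learner succeeds with probability at least $0.9$. Among $t$ patients, two share the same $\mathbf x'$ with probability at most

$$t^22^{-p'}\le2^{2s\ell-s2^\ell}=o(1).$$

Outside this event, the training data have the same law as the simulated data.

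For any rule $d$, we can write $V_\xi(d)-\bar V(d)=2^{-p'}\sum_{\mathbf x'}\xi(\mathbf x')\alpha_d(\mathbf x')$, where $|\alpha_d|\le1$ and $\alpha_d$ does not depend on $\xi$. Given the training data and the learner's randomness, all but at most $t$ of these signs are still independent and uniform. For $d=\hat d$ and for $d=d^*$, the difference therefore has mean absolute value at most

$$t2^{-p'}+2^{-p'/2}\le2\cdot2^{-L^2/4}=o(\epsilon).$$

By (7), the learner run on simulated data achieves $\bar V(\hat d)\ge q_0+a+2\epsilon$ with probability at least $0.9-o(1)$.

Run the learner with time limit $t$, and impose the same limit on each evaluation of its rule, defaulting to arm 1. Estimating the value of that rule from $O(\epsilon^{-2})$ further simulated patients distinguishes the two LPN cases with probability at least $0.8$. The bound on $N_0$ is (8). ∎

### Proof of Theorem 3

*Affine links.* Here $\mathbf f_0$ is linear in $\mathbf x$. So $\mathbf g=(2/\epsilon)(\mathbf f_0(\mathbf x)-\mathbf v)$ is a combination of at most $K(p+1)$ known features, and $\|\mathbf g\|\le4K/\epsilon$. With $e=\|\mathbf f_0-\mathbf v\|$, the loss (1) is at most $\sqrt2e$. Since $2e^2/\epsilon\ge(1+\sqrt2)e-\epsilon$, condition (2) holds with $\gamma=\epsilon/2$. Lemma 3 applies.

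*Exponential links.* For $h(u)=a+be^{cu}$, put $\tilde R=(R-a)/b$. Then $q_k=e^{c\eta_k}$, and Lemma 6 applies with $\boldsymbol\beta_k^T\mathbf x=c(\eta_k-\eta_1)$. Choose the arm $\hat d$ that maximizes $c^{-1}\log\hat q_k$. It satisfies

$$\max_k\eta_k-\eta_{\hat d}\le\frac2{|c|}\max_k|\log(\hat q_k/\hat q_1)-\boldsymbol\beta_k^T\mathbf x|.\tag{10}$$

Since $h$ is increasing, bounded and Lipschitz, the value reduction is $O(\epsilon)$.

*Survival outcomes.* Given $\mathbf x$ and $A=k$, the probability of observing a failure by time $t$ is

$$G_k(t\mid\mathbf x)=e^{-\eta_k}\int_0^t\mathbf P[C\ge u\mid\mathbf x]\exp\{-\Lambda_0(u)e^{-\eta_k}\}\,d\Lambda_0(u).\tag{11}$$

Choose $C_1\ge1$, depending only on $I$ and $c_*$, such that $e^{-\eta_k}\le C_1$ and

$$\Lambda_0(t)/C_1\le G_k(t\mid\mathbf x)\le C_1\Lambda_0(t)\qquad\text{for }t\le\tau.$$

The marginal probability $G(t)$ of observing a failure by time $t$ is continuous and obeys the same bounds. Let $M_0=2C_1^2$, let $\zeta$ be as in Lemma 6, and put $\alpha=\zeta/M_0$.

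By the Dvoretzky–Kiefer–Wolfowitz inequality, a pilot sample of size $O(\alpha^{-2})$ estimates $G$ uniformly within $\alpha/2$ with probability at least $0.99$. Work on this event. Let $t_0$ be the first time at which the empirical estimate reaches $\alpha$. Since $G(\tau)\ge1/C_1\ge2\alpha$, we have $t_0\le\tau$. By continuity, $\alpha/2\le G(t_0)\le2\alpha$. It follows that

$$\alpha/(2C_1)\le\Lambda_0(t_0)\le2C_1\alpha.$$

On fresh patients, put $\tilde R=\mathbb I(T\le\min(t_0,C))/\alpha$. Its conditional means $q_k=G_k(t_0\mid\mathbf x)/\alpha$ lie in $[1/M_0,M_0]$. For $u\le t_0$, the exponential factor inside the integral in (11) lies in $[e^{-\zeta},1]$. The censoring factor does not depend on $k$. Hence

$$|\log(q_k/q_1)+(\eta_k-\eta_1)|\le\zeta.$$

Apply Lemma 6 with $M_1=1/\alpha$, and then (10) with $c=-1$. Since $Q_k=\exp(-e^{-\eta_k})$ is increasing and $1$-Lipschitz in $\eta_k$, the value reduction is $O(\epsilon)$ with probability at least $0.94$.

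In all three cases, rescaling $\epsilon$ by a constant completes the proof. ∎
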